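# The Worst-Case Gain of Safe Peeling for $\ell_0$-Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe peeling tightens the Big-M box at the nodes of a Branch-and-Bound (BnB) tree for $\ell_0$-regularized least-squares. We determine, up to constants in the exponent, how much it can reduce the smallest such tree. Suppose that there are $n$ variables and that $M$ is at least $\kappa\ge2$ times the largest least-squares coefficient over all supports. For large $n$, the largest reduction factor is then $\exp\Theta(n^{2/3}+n\log\kappa/\kappa)$. The upper bound holds for every dictionary, every choice of dual vectors and any number of peeling rounds. It comes from a simulation of peeling by branching alone. Two explicit families match it, one of which uses the identity dictionary.

## I. Introduction

We study the cost of certifying optimality in the problem

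$$p^\star=\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)+\lambda\|\mathbf x\|_0,\qquad f(\mathbf x)\triangleq\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2, \tag{1}$$

with $\mathbf y\in\mathbb R^m$, $\mathbf A\in\mathbb R^{m\times n}$ and $\lambda>0$.

BnB solvers usually convexify (1) over a box $[-M,M]^n$. Guyard, Monnoyer, Elvira and Herzet [1] proposed *safe peeling*, a duality-based test that shrinks this box at each node. Each shrinkage strengthens the relaxation and can trigger further ones. They report gains that grow with the hardness of the instance. We ask how large these gains could become with the best dual vectors, unlimited rounds and the best branching rule.

Peeling is a form of optimality-based range reduction [2], whose iterated limit is studied in [3]. Related devices for sparse regression include iterated Big-M tightening [4] and node-screening [5], [6]. Lower bounds on BnB trees are known for various integer programs [7]. The closest comparison of methods is due to Basu *et al.* [8], who show that cutting planes can be exponentially stronger than branching, while branching simulates them polynomially in fixed dimension. We know of no published nontrivial bound on the gain of peeling.

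We prove that, on every instance and for every $\kappa\ge2$, a tree that peels the box of radius $M$ can be turned into a tree that uses the fixed box of radius $M/\kappa$. Its size grows by a factor at most $\exp O(E(n,\kappa))$, where

$$E(n,\kappa)\triangleq n^{2/3}+\frac{n\log\kappa}{\kappa}.$$

If the smaller box contains the least-squares fit on every support, the same factor bounds the gain of peeling at equal $M$, and we show that this bound is sharp. In particular, peeling cannot change the exponential growth rate of the smallest tree when this slack $\kappa$ tends to infinity, however slowly.

The proof rescales the coordinates by a fixed point in the spirit of Forster's isotropic position [9]. It then branches by derandomized volume sampling [10], [11], followed by a perceptron-type margin argument.

Sec. III defines the trees. Sec. IV states the main results and Sec. V gives the extremal instances. Proofs are in the appendices.

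## II. Notations

Vectors and matrices are in bold. For an index set $S$, we write $\mathbf x_S$ and $\mathbf A_S$ for the corresponding entries and columns, and $\mathbf A_S^+$ for the pseudo-inverse. The Frobenius and operator norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$. We set $[t]_+=\max(t,0)$ and $0/0=0$. A *box* is a set $\mathcal B=[\mathbf l,\mathbf u]$ with $\mathbf l\le\mathbf 0\le\mathbf u$. Logarithms are natural, and the constants $c,C,C_1,n_0$ and those hidden in $O(\cdot)$ are absolute.

## III. BnB Trees and Peeling

### A. Bounding

A node $\nu=(\nu_0,\nu_1)$ consists of two disjoint sets of indices, declared zero and nonzero respectively. The other indices are *free* and form $\nu_\bullet$. Branching on a free index adds it to $\nu_0$ (the *0-branch*) or to $\nu_1$ (the *1-branch*). A node $\mu$ *extends* $\nu$ if $\mu_0\supseteq\nu_0$ and $\mu_1\supseteq\nu_1$.

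For $\mathbf x\in\mathcal B$ with $\mathbf x_{\nu_0}=\mathbf 0$, the relaxed objective is

$$\mathrm R^\nu(\mathbf x;\mathcal B)\triangleq f(\mathbf x)+\lambda|\nu_1|+\lambda\sum_{i\in\nu_\bullet}\phi_i(x_i),\qquad \phi_i(t)\triangleq\frac{[t]_+}{u_i}+\frac{[-t]_+}{|l_i|}.$$

It equals $+\infty$ elsewhere, and its minimum is denoted $r^\nu(\mathcal B)$. We also use the weaker bound

$$b^\nu(X)\triangleq\lambda|\nu_1|+\min\{f(\mathbf x):\mathbf x_{\nu_0}=\mathbf 0,\ \|\mathbf x\|_\infty\le X\}.$$

Let $M_0\triangleq\max_S\|\mathbf A_S^+\mathbf y\|_\infty$. For $X\ge M_0$, the box does not affect $b^\nu(X)$, which is then the classical residual bound of [12].

### B. Peeling

For $j\in\nu_\bullet$, let $\mathrm R_j^\nu$ be $\mathrm R^\nu$ with $\phi_j$ replaced by the constant $1$. A *peeling step* lowers $u_j$ to some $\alpha\in[0,u_j)$ such that

$$\min\{\mathrm R_j^\nu(\mathbf x;\mathcal B):x_j\ge\alpha\}>p^\star, \tag{2}$$

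or acts symmetrically on $l_j$.

The test of [1, Prop. 1] evaluates the Fenchel dual of (2) at one vector, see [1, App. A]. Since $f$ is finite everywhere, strong duality holds and the dual optimum is attained. Hence (2) is that test with the best dual vector and the best incumbent.

Every point $\mathbf x$ removed by a peeling step satisfies $\mathrm R^\nu(\mathbf x;\mathcal B)>p^\star-\lambda$. Our upper bounds use only the weaker property

$$\mathrm R^\nu(\mathbf x;\mathcal B)>p^\star-\lambda\sqrt n. \tag{3}$$

They therefore hold for every box-shrinking rule that obeys (3). Such a rule may, for example, also tighten the indices in $\nu_1$, or charge up to $\sqrt n$ free entries their exact $\ell_0$ cost.

### C. Tree sizes

A *peeling tree* starts from $(\emptyset,\emptyset)$ with the box $[-M,M]^n$. Any finite number of peeling steps is allowed at each node, and the children inherit the resulting box. Every leaf must satisfy $r^\nu(\mathcal B)\ge p^\star$. An exact run of the method of [1] produces such a tree, whatever its incumbents and exploration order. We consider the following minimum numbers of leaves:

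- $T_{\rm peel}(M)$, over all peeling trees;
- $T(M)$, over those that use no peeling step;
- $T_{\rm ls}(X)$, over trees whose leaves satisfy $b^\nu(X)\ge p^\star$.

A node without free indices meets each of these leaf conditions, so all three numbers are at most $2^n$. The gain of peeling is

$$\mathrm{Gain}(M)\triangleq T(M)/T_{\rm peel}(M).$$

A node-screening step [5] is a branching with one child closed at once. Making such steps free changes the counts by a factor at most $n+1$, which does not affect the theorems below.

## IV. The Gain of Peeling

### A. Sets that survive peeling

Peeling cannot close a node that contains a set of points, each of which is cheap in the box spanned by the whole set.

**Lemma 1.** *Let $\mathcal W\subseteq[-M,M]^n$ be finite and nonempty, and let $\mathcal B_{\mathcal W}$ be the smallest box containing it. Suppose that $\mathrm R^\nu(\mathbf x;\mathcal B_{\mathcal W})\le p^\star-\lambda\sqrt n$ for all $\mathbf x\in\mathcal W$. Then $\nu$ extends no leaf of a peeling tree started from $[-M,M]^n$.*

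### B. Simulating peeling by branching

Fix $M>0$ and $\kappa\ge2$, and define

$$\mathrm{gap}(\nu)\triangleq\big(p^\star-b^\nu(M/\kappa)\big)/\lambda.$$

The gap never increases along a branch, and a 1-branch lowers it by exactly one. Our key result says that, wherever peeling succeeds, well-chosen 0-branches also lower it quickly.

**Proposition 1.** *Let $\nu$ extend a leaf of a peeling tree started from $[-M,M]^n$. Suppose that*

$$\mathrm{gap}(\nu)\le G\qquad\text{and}\qquad\max(20\sqrt n,\,160n/\kappa)\le G\le n.$$

*Then there is a tree rooted at $\nu$ whose leaves have gap below $G/2$, and whose paths each contain at most $G$ 1-branches and at most $C_1n^2/G^2$ 0-branches.*

The two budgets balance at $G\approx n^{2/3}$. Repeated halving gives the following theorem.

**Theorem 1.** *For every instance of (1), every $M>0$ and every $\kappa\ge2$,*

$$T(M/\kappa)\le T_{\rm ls}(M/\kappa)\le e^{CE(n,\kappa)}\,T_{\rm peel}(M).$$

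The experiments of [1] take $M=\gamma\|\mathbf x^\star\|_\infty$, where $\mathbf x^\star$ solves (1). For $\gamma\ge2$, Theorem 1 shows that peeling beats the smallest plain tree at $\gamma=1$ by a factor at most $e^{CE(n,\gamma)}$.

### C. Gain at equal $M$

**Theorem 2.** *Let $\kappa\ge2$.*

*i) Every instance and every $M>0$ with $M\ge\kappa M_0$ satisfy $\mathrm{Gain}(M)\le e^{CE(n,\kappa)}$.*

*ii) For every $n\ge n_0$, some instance with $m=n$ satisfies $\mathrm{Gain}(\kappa M_0)\ge e^{cE(n,\kappa)}$, where $c>0$.*

For ill-conditioned dictionaries, $M_0$ can be much larger than $\|\mathbf x^\star\|_\infty$. The next consequence of Theorem 1 does not involve $M_0$. It confines exponential gains to a bounded number of scales of $M$.

**Corollary 1.** *For each $\delta\in(0,1)$ there are $K_\delta$ and $n_\delta$ with the following property. On every instance with $n\ge n_\delta$, the set of $M>0$ such that $\mathrm{Gain}(M)\ge2^{\delta n}$ is covered by at most $2/\delta$ intervals of the form $[a,K_\delta a]$.*

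## V. Extremal Instances

### A. Large slack

The term $n^{2/3}$ is already needed for the identity dictionary. Let $\rho=(1+\sqrt5)/2$.

**Proposition 2.** *Let $\mathbf A=\mathbf I$, $\mathbf y=(2,\dots,2)$ and $\lambda=1$, so that $M_0=2$. Put $D=\lfloor(n/40)^{2/3}\rfloor$. For $n\ge n_0$ and every $M\ge2$,*

$$\mathrm{Gain}(M)\ge\rho^{\,D-2n/M-2}.$$

### B. Moderate slack

The second term arises when peeling transfers the bound on one variable to a strongly coupled variable of smaller scale. Let $N=\lfloor n/2\rfloor$, group the variables in pairs $(a_i,b_i)$, and take

$$f(\mathbf x)=\frac12\sum_{i=1}^N\Big[(a_i-1)^2+49n^2(a_i-8b_i)^2\Big],\qquad\lambda=\frac{5\kappa}8. \tag{4}$$

If $n$ is odd, add $x_n^2/2$ for the unpaired variable.

**Proposition 3.** *For $n\ge2$ and $\kappa\ge2$, instance (4) has $M_0=1$ and*

$$T_{\rm peel}(\kappa)\le n+1,\qquad T(\kappa)\ge\kappa^{\lfloor N/(40\kappa)\rfloor}.$$

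Both examples use only the rule of [1], with one pass over the indices on each root-to-leaf path.

## VI. Conclusion

When $M\ge\kappa M_0$ with $\kappa\ge2$, the largest gain of safe peeling is $\exp\Theta(n^{2/3}+n\log\kappa/\kappa)$. Better dual vectors, more rounds and stronger tests obeying (3) cannot improve the order of this exponent. The results concern smallest trees rather than running times or specific branching heuristics. Our constants are large, so the bounds are asymptotic and do not predict the gains at the dimensions tested in [1].

## Appendix A. Proof of the Main Results

### A. Proof of Lemma 1

Each term $\phi_i$ is at most $1$ on its box, vanishes at $0$, and does not increase when the box grows. Hence, if $\nu$ extends $\mu$ and $\mathcal B\supseteq\mathcal B_{\mathcal W}$, then

$$\mathrm R^\mu(\mathbf x;\mathcal B)\le\mathrm R^\nu(\mathbf x;\mathcal B_{\mathcal W})\le p^\star-\lambda\sqrt n\qquad\forall\mathbf x\in\mathcal W.$$

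By (3), a step at $(\mu,\mathcal B)$ removes no point of $\mathcal W$, so the new box still contains $\mathcal B_{\mathcal W}$.

If $\nu$ extended a leaf, it would extend every node on the path to that leaf. By induction, all boxes on this path would contain $\mathcal B_{\mathcal W}$. The relaxation at the leaf would then be below $p^\star$, a contradiction. ∎

### B. Proof of Proposition 1

Dividing $\mathbf A$ and $\mathbf y$ by $\sqrt\lambda$, we assume $\lambda=1$. Set

$$F=\nu_\bullet,\qquad X=M/\kappa,\qquad d=(20n/G)^2,\qquad\eta=4/\kappa.$$

The hypotheses give $400\le d\le n$ and $\eta\le1/(2\sqrt d)$. For $\mu$ extending $\nu$, let

$$\mathcal K(\mu)=\{\mathbf x:\mathbf x_{\mu_0}=\mathbf 0,\ \|\mathbf x\|_\infty\le X,\ f(\mathbf x)+|\mu_1|\le p^\star-G/2\}.$$

These sets are compact and convex, and they shrink along branches. Moreover, $\mathcal K(\mu)$ is empty exactly when $\mathrm{gap}(\mu)<G/2$.

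We stop branching as soon as $\mathcal K(\mu)$ is empty. Each path then has at most $G/2+1\le G$ 1-branches, and it remains to control the 0-branches. We may assume $\mathcal K(\nu)\ne\emptyset$. A node with nonempty $\mathcal K$ has a positive gap, and therefore has a free index.

**Step 1: a scale for each free coordinate.** Let $\hat{\mathbf x}$ attain $b^\nu(X)$, let $\mathbf q=\nabla f(\hat{\mathbf x})$, and define the linear map

$$\mathbf L\mathbf h=\big(\mathbf A\mathbf h/\sqrt G,\ \mathbf q^{\mathrm T}\mathbf h/G\big).$$

Take $\mathbf x\in\mathcal K(\nu)$ and put $s=\mathbf q^{\mathrm T}(\mathbf x-\hat{\mathbf x})/G$. Optimality of $\hat{\mathbf x}$ gives $s\ge0$, and $\mathrm{gap}(\nu)\le G$ gives

$$Gs+\tfrac12\|\mathbf A(\mathbf x-\hat{\mathbf x})\|_2^2=f(\mathbf x)-f(\hat{\mathbf x})\le G/2.$$

Thus $s\le1/2$ and

$$\|\mathbf L(\mathbf x-\hat{\mathbf x})\|_2^2\le1-2s+s^2\le1. \tag{5}$$

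For a positive vector $\boldsymbol\tau\in\mathbb R^F$, write $\mathbf h/\boldsymbol\tau=(h_i/\tau_i)_{i\in F}$. On the space $\{\mathbf h:\mathbf h_{\nu_0}=\mathbf 0\}$, consider the norm

$$N_{\boldsymbol\tau}(\mathbf h)=\max\Big\{25\|\mathbf L\mathbf h\|_2,\ \frac2M\|\mathbf h\|_\infty,\ \sqrt{d/n}\,\|\mathbf h/\boldsymbol\tau\|_2\Big\},$$

and set $\Phi(\boldsymbol\tau)_j=\max\{h_j:N_{\boldsymbol\tau}(\mathbf h)\le1\}$ for $j\in F$.

The map $\Phi$ is order-preserving and bounded by $M/2$. Fix $\varepsilon_0>0$ small enough. Since $d\le n$, the $j$-th basis vector times $\varepsilon_0$ is feasible in this maximum whenever $\tau_j\ge\varepsilon_0$. So $\Phi$ maps $[\varepsilon_0,M/2]^F$ into itself, and the Knaster–Tarski theorem provides a fixed point $\boldsymbol\tau$. By symmetry and homogeneity,

$$|h_j|/\tau_j\le N_{\boldsymbol\tau}(\mathbf h)\qquad\text{for all }j\in F\text{ and all }\mathbf h\text{ with }\mathbf h_{\nu_0}=\mathbf 0. \tag{6}$$

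For each $j\in F$ there is also a vector $\mathbf h^j$ with $N_{\boldsymbol\tau}(\mathbf h^j)\le1$ and $h_j^j=\tau_j$. By Cauchy–Schwarz,

$$\|\mathbf h^j/\boldsymbol\tau\|_1\le n/\sqrt d=G/20. \tag{7}$$

**Step 2: the remaining points are far from zero at this scale.** We claim that, for every $\mu$ extending $\nu$ and every $\mathbf x\in\mathcal K(\mu)$,

$$\sum_{i\in\mu_\bullet}|x_i|/\tau_i>G/10=2n/\sqrt d. \tag{8}$$

Suppose that (8) fails, and let $\mathcal W=\{\mathbf x\pm\mathbf h^j:j\in F\}$. This set lies in $[-M,M]^n$ because $X\le M/2$, and its points vanish on $\nu_0$. From (5) and $\|\mathbf L\mathbf h^j\|_2\le1/25$,

$$\begin{aligned}f(\mathbf x\pm\mathbf h^j)-f(\mathbf x)&\le|\mathbf q^{\mathrm T}\mathbf h^j|+\|\mathbf A(\mathbf x-\hat{\mathbf x})\|_2\|\mathbf A\mathbf h^j\|_2+\tfrac12\|\mathbf A\mathbf h^j\|_2^2\\&\le\tfrac G{25}+\tfrac G{25}+\tfrac G{1250}\le\tfrac G{10}.\end{aligned}$$

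For $i\in F$, the $i$-th side of $\mathcal B_{\mathcal W}$ contains $[x_i-\tau_i,x_i+\tau_i]$. Therefore, for this box,

$$\phi_i(x_i\pm h_i^j)\le\min\big\{1,\ 2(|x_i|+|h_i^j|)/\tau_i\big\}.$$

Indeed, if $|x_i|\le\tau_i/2$, both endpoints of the side have modulus at least $\tau_i/2$. Otherwise the second bound exceeds $1$.

Use the first bound on $\mu_1\setminus\nu_1$ and the second on the rest of $F$. With $\mathbf x_{\mu_0}=\mathbf 0$ and (7), we obtain

$$\mathrm R^\nu(\mathbf x\pm\mathbf h^j;\mathcal B_{\mathcal W})\le f(\mathbf x)+|\mu_1|+\tfrac G{10}+\tfrac{2G}{10}+\tfrac{2G}{20}\le p^\star-\tfrac G{10}\le p^\star-\sqrt n.$$

This contradicts Lemma 1 and proves (8).

**Step 3: the remaining points have few significant directions.** By (6), each linear form $\mathbf h\mapsto h_j/\tau_j$ is dominated by the sum of the three seminorms defining $N_{\boldsymbol\tau}$. By the Hahn–Banach theorem, it is a sum of three linear forms, each dominated by one of them. Writing $\mathbf z=\mathbf h/\boldsymbol\tau$, we get

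$$\mathbf z=\mathbf U\mathbf L\mathbf h+\mathbf H\mathbf z+\mathbf e,\qquad\|\mathbf e\|_\infty\le2\|\mathbf h\|_\infty/M. \tag{9}$$

The matrices $\mathbf U$ and $\mathbf H$ do not depend on $\mathbf h$. Their rows have Euclidean norm at most $25$ and $\sqrt{d/n}$ respectively.

Since $\|\mathbf H\|_{\mathrm F}^2\le d$, splitting the singular values at $1/2$ gives $\mathbf H=\mathbf H_1+\mathbf H_2$ with

$$\operatorname{rank}\mathbf H_1\le4d,\qquad\|\mathbf H_2\|_{\mathrm{op}}\le\tfrac12,\qquad\|\mathbf H_2\|_{\mathrm F}^2\le d.$$

Let $\mathbf J=(\mathbf I-\mathbf H_2)^{-1}$, so that $\mathbf J=\mathbf I+\mathbf J\mathbf H_2$ and $\|\mathbf J\|_{\mathrm{op}}\le2$. Apply (9) to $\mathbf h=\mathbf x-\hat{\mathbf x}$ with $\mathbf x\in\mathcal K(\nu)$. Then $\|\mathbf e\|_\infty\le4X/M=\eta$ and

$$\mathbf x/\boldsymbol\tau=\big(\hat{\mathbf x}/\boldsymbol\tau+\mathbf J\mathbf H_1\mathbf z\big)+\mathbf J\mathbf U\mathbf L\mathbf h+\mathbf J\mathbf H_2\mathbf e+\mathbf e.$$

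As $\mathbf x$ varies, the term in parentheses stays in a bounded subset of a subspace of dimension at most $r\triangleq\lfloor4d\rfloor+1$. It can thus be written $\mathbf V_1\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2\le1$, for a fixed matrix $\mathbf V_1$ of rank at most $r$. Set

$$\mathbf V=[\mathbf V_1,\ \mathbf J\mathbf U,\ \eta\sqrt n\,\mathbf J\mathbf H_2],\qquad\boldsymbol\xi=\big(\boldsymbol\theta,\ \mathbf L\mathbf h,\ \mathbf e/(\eta\sqrt n)\big).$$

By (5), every $\mathbf x\in\mathcal K(\nu)$ has a representation

$$\mathbf x/\boldsymbol\tau=\mathbf V\boldsymbol\xi+\mathbf e,\qquad\|\boldsymbol\xi\|_2^2\le3,\qquad\|\mathbf e\|_\infty\le\eta. \tag{10}$$

The last two blocks of $\mathbf V$ have squared Frobenius norms at most $2500n$ and $4\eta^2nd\le n$.

**Step 4: first branching phase.** Let $(\mathbf g_i)_{i\in F}$ be the rows of $[\mathbf V,\mathbf I]$. They are linearly independent. Their Gram matrix is $\mathbf V_1\mathbf V_1^{\mathrm T}$ plus a positive semidefinite matrix of trace at most $2502n$.

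Branch on the indices proposed by Lemma 2 of App. B, reading a 0-branch as an acceptance and a 1-branch as a rejection. A path that has not stopped earlier reaches a node $\mu^\circ$ where the set $Z$ of accepted indices has size $2r\le9d$. For $i\in\mu^\circ_\bullet$, let $\mathbf w_i$ be the component of $\mathbf g_i$ orthogonal to $\operatorname{span}\{\mathbf g_j:j\in Z\}$. Lemma 2 gives $\sum_i\|\mathbf w_i\|_2^2\le5004n$, hence

$$\sum_{i\in\mu^\circ_\bullet}\|\mathbf w_i\|_2\le71n. \tag{11}$$

Take $\mathbf x\in\mathcal K(\mu^\circ)$ with its representation (10). Let $\boldsymbol\omega=(\boldsymbol\xi,\mathbf e')$, where $\mathbf e'$ equals $\mathbf e$ on $Z$ and vanishes elsewhere. Then $\mathbf g_j^{\mathrm T}\boldsymbol\omega=x_j/\tau_j=0$ for $j\in Z$. For $i\in\mu^\circ_\bullet$, it follows that $\mathbf w_i^{\mathrm T}\boldsymbol\omega=\mathbf g_i^{\mathrm T}\boldsymbol\omega=x_i/\tau_i-e_i$. Since $3+9d\eta^2\le6$, we have

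$$\|\boldsymbol\omega\|_2^2\le6\qquad\text{and}\qquad|x_i/\tau_i-\mathbf w_i^{\mathrm T}\boldsymbol\omega|\le\eta\quad\forall i\in\mu^\circ_\bullet. \tag{12}$$

**Step 5: second branching phase.** For $\mu$ extending $\mu^\circ$, let $\Omega(\mu)$ be the set of all $\boldsymbol\omega$ that satisfy (12) for some $\mathbf x\in\mathcal K(\mu)$. These sets are compact and convex, and they shrink along branches. By Step 4, $\Omega(\mu)$ is nonempty whenever $\mathcal K(\mu)$ is.

At such a node, take the minimum-norm point $\boldsymbol\omega$ of $\Omega(\mu)$ and an associated $\mathbf x$. Put $\varepsilon=1/(71\sqrt d)$. By (8), (11) and $2\eta\le1/\sqrt d$,

$$\sum_{i\in\mu_\bullet}\big(|x_i|/\tau_i-2\eta\big)>\frac n{\sqrt d}\ge\varepsilon\sum_{i\in\mu_\bullet}\|\mathbf w_i\|_2.$$

So some free index $j$ satisfies $|x_j|/\tau_j-2\eta>\varepsilon\|\mathbf w_j\|_2$, and we branch on it.

Any $\boldsymbol\omega'$ in the set $\Omega$ of the 0-child has $|\mathbf w_j^{\mathrm T}\boldsymbol\omega'|\le\eta$. Hence $|\mathbf w_j^{\mathrm T}(\boldsymbol\omega-\boldsymbol\omega')|>\varepsilon\|\mathbf w_j\|_2$, which forces $\|\boldsymbol\omega-\boldsymbol\omega'\|_2>\varepsilon$. Since $\boldsymbol\omega$ is the projection of $\mathbf 0$ onto a convex set containing $\boldsymbol\omega'$,

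$$\|\boldsymbol\omega'\|_2^2\ge\|\boldsymbol\omega\|_2^2+\varepsilon^2.$$

The minimum norm does not decrease at a 1-branch, and its square is at most $6$ while $\Omega$ is nonempty. A path therefore has at most $6/\varepsilon^2+1$ 0-branches in this phase. The two phases together use $O(d)=O(n^2/G^2)$ 0-branches. ∎

### C. Proof of Theorem 1

The first inequality follows from $r^\nu([-X,X]^n)\ge b^\nu(X)$. For the second, we attach to each leaf of a smallest peeling tree a subtree whose leaves have gap at most $0$.

Every gap is at most $n$, because $p^\star\le\min f+\lambda n$. Let $G_{\min}=\max(20\sqrt n,160n/\kappa)$. Apply Proposition 1 at all current leaves with $G=n,n/2,n/4,\dots$, as long as $G\ge G_{\min}$.

By Pascal's rule, a tree with at most $a$ 1-branches and $b$ 0-branches on each path has at most $\binom{a+b}a$ leaves. For $1\le a\le b$,

$$\log\tbinom{a+b}a\le a\log(2eb/a)\le7a^{3/4}b^{1/4}.$$

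By symmetry, $\log\binom{a+b}a\le7\min(a^{3/4}b^{1/4},a^{1/4}b^{3/4})$ in all cases. The round with $G=sn^{2/3}$ thus multiplies the number of leaves by at most

$$\exp O\big(n^{2/3}\min(s^{1/4},s^{-5/4})\big).$$

The values of $s$ form a geometric sequence of ratio $1/2$, so all rounds together cost a factor $\exp O(n^{2/3})$.

All gaps are now below $G_{\min}$. Branch arbitrarily until they are at most $0$. With $k=\lceil G_{\min}\rceil$, each path needs at most $k$ 1-branches and $n$ 0-branches. This costs a further factor

$$\tbinom{n+k}k\le\big(e(1+n/k)\big)^k=\exp O\big(\sqrt n\log(2n)+n\log\kappa/\kappa\big).$$

Multiplying the two factors gives the result. ∎

### D. Proof of Proposition 2

Here $p^\star=n$. Let $w(\nu)=2|\nu_0|+|\nu_1|$, so that $r^\nu(\mathcal B)\ge w(\nu)$ for every box. We count leaves as in the abstract branching model of [13]. Since $\rho^{-1}+\rho^{-2}=1$, every tree satisfies

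$$\sum_{\text{leaves }\nu}\rho^{-w(\nu)}=1. \tag{13}$$

*Without peeling.* Setting $x_i=2$ outside $\nu_0$ shows that $r^\nu\le w(\nu)+2n/M$. Every leaf thus has $w\ge n-2n/M$, and (13) gives $T(M)\ge\rho^{n-2n/M}$.

*With peeling.* Branch in a fixed order and stop as soon as $w\ge n-D$. The stopping nodes have $w\le n-D+1$, so there are at most $\rho^{n-D+1}$ of them by (13).

Consider a stopping node with at least $n/10$ free indices, and let $\alpha=4\sqrt D$. For a free index $j$ and $x_j\ge\alpha$,

$$\mathrm R_j^\nu\ge n-D+1+\tfrac12(\alpha-2)^2>n.$$

Peeling therefore yields $u_j\le\alpha$ for all free $j$. Each free index then contributes at least $\min_t\{\frac12(t-2)^2+[t]_+/\alpha\}\ge1/\alpha$ to the relaxation. Hence $r^\nu\ge n-D+n/(40\sqrt D)\ge n$, and the node is a valid leaf.

Every other stopping node has depth above $9n/10$ and $w\le n$, so $|\nu_0|<n/10$. A stopping node is determined by $\nu_0$, so the entropy bound on binomial sums leaves at most $2^{0.47n}$ of them. Each is closed by at most $D$ further levels of branching. Since $\rho>2^{0.69}$, for large $n$ we obtain

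$$T_{\rm peel}(M)\le\rho^{n-D+1}+2^{0.47n+D}\le\rho^{n-D+1}+\rho^{n-D}=\rho^{n-D+2}.$$

Dividing the two bounds proves the claim. ∎

### E. Proof of Proposition 3

The least-squares fits of one pair are $(1,1/8)$, $(1/(1+49n^2),0)$ and $(0,0)$, so $M_0=1$. Since $\lambda\ge5/4$, the minimizer of (1) is $\mathbf 0$ and $p^\star=N/2$.

*Without peeling.* Let $s=\lfloor N/(40\kappa)\rfloor$, and consider a node of depth at most $N/2$ with $|\nu_1|\le s$. At least $N/2$ pairs are entirely free. Set these pairs to $(1/4,1/32)$ and all other variables to zero. As $\lambda/M=5/8$, each free pair contributes $117/256<1/2-1/25$. Hence

$$r^\nu\le\frac N2-\frac N{50}+\lambda s\le\frac N2-\frac N{50}+\frac N{64}<p^\star.$$

No such node is a leaf. Every tree therefore has at least $\binom{\lfloor N/2\rfloor}s\ge\kappa^s$ nodes at depth $\lfloor N/2\rfloor$, and at least as many leaves.

*With peeling.* If $|b_i|\ge\kappa/7$ and $|a_i|\le\kappa$, then $|a_i-8b_i|\ge\kappa/7$ and $f\ge n^2\kappa^2/2>p^\star$. So each $b_i$ can be peeled to $[-\kappa/7,\kappa/7]$ at the root.

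Write $t=a_i-8b_i$. For a pair with no index in $\nu_1$, the relaxed penalty is now

$$\tfrac58|a_i|+\tfrac{35}8|b_i|\ge|a_i|-|t|.$$

Such a pair contributes at least

$$\tfrac12(a_i-1)^2+|a_i|+\tfrac{49n^2}2t^2-|t|\ge\tfrac12-\tfrac1{98n^2}.$$

A pair, or the unpaired variable, with an index in $\nu_1$ contributes at least $5/4$. Thus $r^\nu>p^\star$ whenever $\nu_1\ne\emptyset$. Branching in any order closes each 1-child at once and gives $n+1$ leaves. ∎

### F. Proof of Theorem 2

*i)* Since $M/\kappa\ge M_0$, we have $b^\nu(M/\kappa)=b^\nu(M)\le r^\nu([-M,M]^n)$ at every node. Hence $T(M)\le T_{\rm ls}(M/\kappa)$, and Theorem 1 applies.

*ii)* Suppose first that $\kappa\le n^{1/3}\log n$. For large $n$, we then have $N\ge40\kappa$ and $n\log\kappa/\kappa\ge n^{2/3}/3$. Proposition 3 gives

$$\log\mathrm{Gain}(\kappa M_0)\ge\frac{N\log\kappa}{80\kappa}-\log(n+1)\ge cE(n,\kappa).$$

If instead $\kappa>n^{1/3}\log n$, then $E(n,\kappa)=O(n^{2/3})$ and $n/\kappa<n^{2/3}/\log n$. Proposition 2 with $M=2\kappa$ gives the claim. ∎

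### G. Proof of Corollary 1

Choose $\kappa\ge2$ and $n_\delta$ such that $e^{CE(n,\kappa)}\le2^{\delta n/2}$ for $n\ge n_\delta$. If $\mathrm{Gain}(M)\ge2^{\delta n}$, Theorem 1 gives

$$T(M)\ge2^{\delta n/2}\,T(M/\kappa).$$

The function $T$ is nondecreasing with values in $[1,2^n]$. So any family of such $M$ with pairwise disjoint intervals $[M/\kappa,M]$ has at most $2/\delta$ members. For a maximal family, the intervals $[M/\kappa,\kappa M]$ cover the whole set. We may thus take $K_\delta=\kappa^2$. ∎

## Appendix B. Technical Lemma

Without rejections, the next result is a case of [11, Thm. 1.1], and its potential function comes from [10]. We add the observation that this potential also tolerates adversarial rejections.

**Lemma 2.** *Let $(\mathbf g_i)_{i\in F}$ be linearly independent and let $r\ge1$ be an integer. Suppose that their Gram matrix is the sum of two positive semidefinite matrices, one of rank at most $r$ and one of trace at most $\sigma$. Distinct indices are proposed one at a time, and an adversary accepts or rejects each of them.*

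*There is a proposal rule with the following property. If the accepted set $Z$ reaches size $2r$, then at that time*

$$\sum_{i\text{ not yet proposed}}\operatorname{dist}\big(\mathbf g_i,\operatorname{span}\{\mathbf g_j:j\in Z\}\big)^2\le2\sigma.$$

*Proof.* Let $\mathbf S$ be the Gram matrix of the unproposed vectors, projected orthogonally to the accepted ones. It is positive definite. Let $\pi_t(\mathbf S)$ be the sum of its principal minors of order $t$, with $\pi_0=1$. This is the $t$-th elementary symmetric polynomial of its eigenvalues. With $t=2r-|Z|$, we maintain

$$(t+1)\,\pi_{t+1}(\mathbf S)\le2\sigma\,\pi_t(\mathbf S). \tag{14}$$

At $t=0$, this is the claim.

*Initialization.* By Weyl's inequalities, the eigenvalues other than the $r$ largest sum to at most $\sigma$. Every monomial of $\pi_{t+1}$ contains at least $t+1-r$ of them. Hence $(t+1-r)\pi_{t+1}\le\sigma\pi_t$, which implies (14) for $t=2r$.

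*Acceptance.* Let $t\ge1$. Accepting $j$ replaces $\mathbf S$ by its Schur complement $\mathbf S/j$. The product $S_{jj}\pi_k(\mathbf S/j)$ is the sum of the principal minors of order $k+1$ that contain $j$. Therefore

$$\sum_jS_{jj}\big[t\,\pi_t(\mathbf S/j)-2\sigma\,\pi_{t-1}(\mathbf S/j)\big]=t\big[(t+1)\pi_{t+1}(\mathbf S)-2\sigma\,\pi_t(\mathbf S)\big]\le0.$$

We propose an index whose bracket on the left is nonpositive. If it is accepted, (14) holds with $t-1$.

*Rejection.* Here $\mathbf S$ loses one row and column, and $t$ is unchanged. If at most $t$ indices remain, the left side of (14) is zero.

Otherwise, by Cauchy interlacing, the new eigenvalues padded with a zero are termwise at most the old ones. The ratio $\pi_{t+1}/\pi_t$ is nondecreasing in each nonnegative variable. Indeed, its partial derivative has the sign of $\pi_t^2-\pi_{t-1}\pi_{t+1}$ evaluated at the other variables, which is nonnegative by Newton's inequalities. So (14) is preserved. ∎
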